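\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\PoE}{\mathrm{PoE}}

\title{The Price of Explainability for $\ell_p^p$ Clustering:\\
\emph{A Short Proof of the Tight Bound for $p>2$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering of points in $\R^d$ is \emph{explainable} if a decision tree with $k$ leaves and axis-aligned tests describes it. The \emph{price of explainability} measures how much this requirement can increase the optimal cost. For the $\ell_p^p$ objective with $p>2$, Kulkarni reported an upper bound of $O(k^{p-1}\ln\ln k)$, obtained from an algorithm that alternates between two kinds of cuts and analyzes each separately.

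We give a short, self-contained proof of the stronger bound $O(k^{p-1})$. The algorithm has one rule: choose a gap between consecutive center coordinates with probability proportional to the $p$-th power of its length, cut at its midpoint, and recurse. The analysis consists of two elementary inequalities and one induction. The bound matches the lower bound of Gamlath, Jia, Polak, and Svensson, so the price of explainability is $\Theta(k^{p-1})$ for every fixed $p>2$.
\end{abstract}

\section{Introduction}

In $\ell_p^p$ clustering, the input is a finite set $\X\subseteq\R^d$ and an integer $k$. A solution consists of a set $\U\subseteq\R^d$ of $k$ centers and an assignment $\pi:\X\to\U$, and it costs
\[
  \cost_p(\pi,\U)=\sum_{x\in\X}\|x-\pi(x)\|_p^p .
\]
Membership in an optimal cluster may depend on all $d$ features at once. Dasgupta, Frost, Moshkovitz, and Rashtchian~\cite{DFMR20} therefore proposed describing the clusters by a \emph{threshold tree}, in which each internal node compares one feature with one number. They asked by what factor this restriction can raise the cost.

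\paragraph{Prior work.}
Gamlath, Jia, Polak, and Svensson~\cite{GJPS21} placed this factor between $\Omega(k^{p-1})$ and $O(k^{p-1}\ln^2k)$ for every $p\ge1$. For $k$-means ($p=2$), Esfandiari, Mirrokni, and Narayanan~\cite{EMN22} proved $O(k\ln k)$. Gupta, Pittu, Svensson, and Yuan~\cite{GPSY23} lowered this to $O(k\ln\ln k)$ by combining \emph{solo} cuts with \emph{bulk} cuts, and announced an extension to larger $p$.

Kulkarni~\cite{K26} presents several results obtained by the research agent \textsc{Algorithmist}. The one with the most involved proof, and our subject here, is the main theorem on $\ell_p^p$ clustering~\cite[Theorem~E.1]{K26}. It states that for every $p>2$, a randomized algorithm turns any reference clustering into an explainable one whose expected cost is larger by a factor of $O(k^{p-1}\ln\ln k)$. There, as here, asymptotic notation hides constants that depend only on $p$.

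\subsection{Our Results}

We prove that theorem without the factor $\ln\ln k$ and with an explicit constant.

\begin{theorem}[Upper Bound for $p>2$]
\label{thm:main}
Let $p>2$. There is a randomized algorithm that, given only a set $\U\subseteq\R^d$ of $k$ centers, outputs a threshold tree $T$ with one center in each leaf, such that for every finite $\X\subseteq\R^d$ and every $\pi:\X\to\U$,
\[
  \E\bigl[\cost_p(\pi_T,\U)\bigr]\;\le\;4^p\,e\,\frac{p-1}{p-2}\cdot k^{p-1}\cdot\cost_p(\pi,\U).
\]
Here $\pi_T$ assigns each point to the center in its leaf.
\end{theorem}

\begin{corollary}[Tight Order of Growth]
\label{cor:tight}
For every fixed $p>2$, the price of explainability of $\ell_p^p$ clustering is $\Theta(k^{p-1})$.
\end{corollary}

The lower bound in Corollary~\ref{cor:tight} is posed as a conjecture in~\cite{K26}, but it had already been proved in~\cite{GJPS21}. Section~\ref{sec:lower} includes a proof for completeness.

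\paragraph{Summary of the landscape.}
The bounds now stand as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
 & Lower bound & Previous upper bound & This paper\\
\midrule
$p=1$ & $(1-o(1))\ln k$ \cite{GPSY23} & $\ln k+O(1)$ \cite{GPSY23} & \\
$p=2$ & $\Omega(k)$ \cite{EMN22,GJPS21} & $O(k\ln\ln k)$ \cite{GPSY23} & \\
$p>2$ & $\Omega(k^{p-1})$ \cite{GJPS21} & $O(k^{p-1}\ln\ln k)$ \cite{K26} & $O(k^{p-1})$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Technical Overview}

\paragraph{The argument.}
Follow a point $x$ and its reference center $\mu$ down the tree. If a cut separates them, then $x$ ends at another center of the current node, whose distance from $\mu$ is at most the diameter of that node's centers. So the expected damage at a node is at most the separation probability times the $p$-th power of the diameter. Lemma~\ref{lem:sep} bounds the first factor and Lemma~\ref{lem:diam} bounds the second. Their product is
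\[
  O(k^{p-2})\cdot\E[\sigma]\cdot\|x-\mu\|_p^p ,
\]
where $\sigma$ counts the centers on the smaller side of the cut. The cut takes at least $\sigma$ centers away from $\mu$, and only $k-1$ can be taken away in total.

\paragraph{What is no longer needed.}
The proof in~\cite{K26} introduces a pseudo-distance and a notion of stretch, and classifies nodes by the stretch of their far pairs of centers. At a high-stretch node it draws a solo cut, conditioned on separating a chosen pair. At a low-stretch node it draws a batch of bulk cuts that avoid all close pairs. The bulk cuts require estimates of the discarded probability mass, a coupon-collector bound, Wald's equation, and a lemma from~\cite{GPSY23} on overlapping scales. The two analyses are joined on a compressed tree, with a nonlinear induction for the solo cuts.

Our proof uses none of these steps. For $p>2$, the ratio of damage to balance is small enough at \emph{every} node, even for an unconditioned cut, so nodes need not be classified. Cutting at midpoints also removes the continuous threshold density, and the induction becomes linear.

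\subsection{Related Work}

The ingredients we keep have earlier sources. Midpoints between consecutive center coordinates appear in the analysis of Dasgupta et~al.~\cite{DFMR20}. Weighting a gap by the $p$-th power of its length is due to Gamlath et~al.~\cite{GJPS21}. Charging the damage of a cut to its smaller side is the idea behind the $k$-means bound of Esfandiari et~al.~\cite{EMN22}, and theirs is the argument closest to ours in structure.

The H\"older estimate in Lemma~\ref{lem:diam}, which we prove in full, is the one inside the stretch-versus-separation lemma of~\cite{K26}. That paper derives from it a damage-to-balance ratio of the same order as ours, but uses the ratio only for conditioned cuts at high-stretch nodes. Our contribution is to show that one midpoint rule and this one estimate handle the whole tree and give the optimal order in $k$.

\section{Preliminaries}

\paragraph{Threshold trees.}
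A \emph{cut} $(i,\theta)$ sends $x\in\R^d$ left if $x_i\le\theta$ and right otherwise. It \emph{separates} two points if it sends them to different sides. A threshold tree is a binary tree with a cut at each internal node, so it routes every point of $\R^d$ to a leaf. When each leaf of $T$ receives exactly one center, $\pi_T(x)$ denotes the center that shares a leaf with $x$.

\paragraph{Price of explainability.}
A clustering is explainable if its clusters are the parts cut out by a threshold tree with at most $k$ leaves. We write $\PoE_p(k)$ for the supremum, over all dimensions and data sets, of the best explainable cost divided by the best unrestricted cost.

\paragraph{Notation.}
For a finite set $S\subseteq\R^d$, let $\Delta(S)=\max_{a,b\in S}\|a-b\|_p^p$. We fix $p>2$ and a set $\U$ of $k$ centers, and put
\[
  B\;=\;2^{p+1}\,e\,\frac{p-1}{p-2}\;k^{p-2}.
\]

\section{The Midpoint Distribution}
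\label{sec:dist}

Let $S\subseteq\U$ have $n\ge2$ elements. For each coordinate $i$, list the $i$-th coordinates of these centers, with multiplicity, as $z_{i,1}\le\dots\le z_{i,n}$.

\paragraph{Gaps.}
A \emph{gap} of $S$ is a pair $g=(i,j)$ with $z_{i,j}<z_{i,j+1}$. Its midpoint, half-length, and balance are
\[
  \theta_g=\frac{z_{i,j}+z_{i,j+1}}2,\qquad
  h_g=\frac{z_{i,j+1}-z_{i,j}}2,\qquad
  \sigma_g=\min(j,\,n-j).
\]
We identify $g$ with the cut $(i,\theta_g)$. This cut sends exactly $j$ centers left, so each side receives at least one center and at most $n-\sigma_g$. Let $G_i$ be the set of gaps in coordinate $i$.

\paragraph{The distribution.}
The \emph{midpoint distribution} of $S$ selects the gap $g$ with probability $h_g^p/Z$, where $Z=\sum_g h_g^p$ is summed over the gaps of all coordinates. The centers are distinct, so $Z>0$.

\begin{lemma}[Separation]
\label{lem:sep}
For every $x\in\R^d$ and $\mu\in S$,
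\[
  \Pr[g\text{ separates $x$ from $\mu$}]\;\le\;\frac{\|x-\mu\|_p^p}{Z}.
\]
\end{lemma}

\begin{proof}
Suppose $g=(i,j)$ separates $x$ from $\mu$. Since $\mu\in S$, either $\mu_i\le z_{i,j}<\theta_g<x_i$ or $x_i\le\theta_g<z_{i,j+1}\le\mu_i$. In both cases one half of the interval $(z_{i,j},z_{i,j+1})$ lies between $\mu_i$ and $x_i$. These intervals are disjoint for different $j$, so the half-lengths of the separating gaps in $G_i$ sum to at most $|x_i-\mu_i|$. Their $p$-th powers therefore sum to at most $|x_i-\mu_i|^p$. Add over $i$ and divide by $Z$.
\end{proof}

\begin{lemma}[Diameter versus Balance]
\label{lem:diam}
$\Delta(S)\le B\cdot Z\cdot\E[\sigma_g]$.
\end{lemma}

\begin{proof}
Take $a,b\in S$ and a coordinate $i$. The range of the $i$-th coordinates has length $2\sum_{g\in G_i}h_g$. Write $h_g=(\sigma_g^{1/p}h_g)\cdot\sigma_g^{-1/p}$ and apply H\"older's inequality:
\[
  |a_i-b_i|^p\;\le\;2^p\Bigl(\sum_{g\in G_i}h_g\Bigr)^p
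  \;\le\;2^p\Bigl(\sum_{g\in G_i}\sigma_g^{-1/(p-1)}\Bigr)^{p-1}\sum_{g\in G_i}\sigma_gh_g^p .
\]
Within $G_i$, the balances are integers in $[1,k/2]$ and each value occurs at most twice. Since $p>2$,
\[
  \Bigl(\sum_{g\in G_i}\sigma_g^{-1/(p-1)}\Bigr)^{p-1}
  \le\Bigl(2\int_0^{k/2}t^{-1/(p-1)}\,dt\Bigr)^{p-1}
  =2\Bigl(\frac{p-1}{p-2}\Bigr)^{p-1}k^{p-2}
  \le\frac{B}{2^p},
\]
where the last step uses $(1+\frac1{p-2})^{p-2}\le e$. Adding over $i$ gives $\|a-b\|_p^p\le B\sum_g\sigma_gh_g^p=BZ\,\E[\sigma_g]$.
\end{proof}

\section{Upper Bound: \texorpdfstring{$O(k^{p-1})$}{O(k\^{}(p-1))}}
\label{sec:upper}

\subsection{The Algorithm}

For nonempty $S\subseteq\U$, define a random threshold tree $T(S)$ as follows.
\begin{enumerate}[nosep]
\item If $|S|=1$, return a single leaf.
\item Otherwise, draw a cut from the midpoint distribution of $S$ and place it at the root. It divides $S$ into nonempty sets $S_{\mathrm L}$ and $S_{\mathrm R}$. Attach $T(S_{\mathrm L})$ and $T(S_{\mathrm R})$, built with fresh randomness, as the two subtrees.
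\end{enumerate}
The output is $T=T(\U)$, which has one center in each leaf. The gaps are recomputed at each node from the centers that reach it.

\subsection{Cost Analysis}

\begin{lemma}[Expected Displacement]
\label{lem:ind}
For every $S\subseteq\U$, $\mu\in S$, and $x\in\R^d$,
\[
  \E\,\|\pi_{T(S)}(x)-\mu\|_p^p\;\le\;B\,(|S|-1)\,\|x-\mu\|_p^p .
\]
\end{lemma}

\begin{proof}
We use induction on $n=|S|$. For $n=1$ both sides vanish. For $n\ge2$, put $\rho=\|x-\mu\|_p^p$ and condition on the root cut $g$.

If $g$ separates $x$ from $\mu$, then $\|\pi_{T(S)}(x)-\mu\|_p^p\le\Delta(S)$, because both centers lie in $S$. Otherwise $x$ and $\mu$ enter the same subtree, which has at most $n-\sigma_g$ centers. By induction, the conditional expectation is then at most $B(n-1-\sigma_g)\rho$. This last quantity is nonnegative for every $g$, so Lemmas~\ref{lem:sep} and~\ref{lem:diam} give
\begin{align*}
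  \E\,\|\pi_{T(S)}(x)-\mu\|_p^p
  &\le\Pr[g\text{ separates $x$ from $\mu$}]\cdot\Delta(S)+B\,\E[n-1-\sigma_g]\,\rho\\
  &\le B\,\E[\sigma_g]\,\rho+B\,\E[n-1-\sigma_g]\,\rho\\
  &=B(n-1)\rho.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $x\in\X$ and $\mu=\pi(x)$. By $\|u+v\|_p^p\le2^{p-1}(\|u\|_p^p+\|v\|_p^p)$, Lemma~\ref{lem:ind} with $S=\U$, and $B\ge1$,
\[
  \E\,\|x-\pi_T(x)\|_p^p\;\le\;2^{p-1}\bigl(1+B(k-1)\bigr)\|x-\mu\|_p^p\;\le\;2^{p-1}Bk\,\|x-\mu\|_p^p .
\]
Sum over $x\in\X$ and note that $2^{p-1}Bk=4^pe\,\frac{p-1}{p-2}\,k^{p-1}$.
\end{proof}

\begin{remark}[Privacy]
The algorithm reads only the centers. If a differentially private algorithm released them, building the tree is post-processing and spends no further privacy budget, as in the transfer principle of~\cite[Appendix~D]{K26}.
\end{remark}

\section{The Matching Lower Bound}
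\label{sec:lower}

This section is not needed for Theorem~\ref{thm:main}. The bound $\Omega(k^{p-1})$ is due to~\cite{GJPS21}, and the instance below is a variant of those in~\cite{EMN22,GJPS21}. It spends more dimensions to shorten the calculation.

\begin{proposition}[Lower Bound]
\label{prop:lower}
For $k\ge6$, we have $\PoE_p(k)\ge\frac1k\bigl(\frac{k-5}6\bigr)^p$.
\end{proposition}

\begin{proof}
Use one coordinate for each permutation $\tau$ of $\{1,\dots,k\}$, so that $d=k!$, and let $\mathbf e_\tau$ be the corresponding unit vector. Define centers $\mu^1,\dots,\mu^k$ by $\mu^j_\tau=\tau(j)$. The data consist of $k$ groups, the $j$-th being the $2d$ points $\mu^j\pm\mathbf e_\tau$. The optimal cost is positive and at most $2dk$.

\emph{Step 1: Some leaf meets two groups.}
Suppose a threshold tree with at most $k$ leaves has no such leaf. Then each group lies entirely in a leaf of its own. Follow the data from the root to the first cut $(\tau,\theta)$ that splits it. All coordinates lie in $[0,k+1]$, so $0\le\theta<k+1$. Hence $\tau(j)-1\le\theta<\tau(j)+1$ for some $j$. The cut separates $\mu^j-\mathbf e_\tau$ from $\mu^j+\mathbf e_\tau$, a contradiction.

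\emph{Step 2: That leaf is expensive.}
For $j\ne l$, the average of $|\tau(j)-\tau(l)|$ over all $\tau$ is $(k+1)/3$. Jensen's inequality gives $\|\mu^j-\mu^l\|_p\ge d^{1/p}(k+1)/3$. Points $x,y$ from different groups thus satisfy
\[
  \|x-y\|_p\;\ge\;d^{1/p}\,\frac{k+1}3-2\;\ge\;d^{1/p}\,\frac{k-5}3 .
\]
Any center $c$ serving both pays $\|x-c\|_p^p+\|y-c\|_p^p\ge2(\|x-y\|_p/2)^p\ge2d\bigl(\frac{k-5}6\bigr)^p$. Dividing by $2dk$ proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Apply Theorem~\ref{thm:main} to an optimal clustering. Some outcome of the algorithm costs no more than the expectation, so $\PoE_p(k)=O(k^{p-1})$. Proposition~\ref{prop:lower} gives $\PoE_p(k)=\Omega(k^{p-1})$.
\end{proof}

\section{Discussion and Open Problems}

The hypothesis $p>2$ enters only in the bound on $\sum_g\sigma_g^{-1/(p-1)}$ in Lemma~\ref{lem:diam}. At $p=2$ this sum is harmonic. The same proof then works with $B=8(1+\ln k)$ and recovers the $O(k\ln k)$ bound of~\cite{EMN22}. The bulk cuts of~\cite{GPSY23} serve to reduce that logarithm. For $p>2$ the logarithm never arises, which explains why they can be dropped.

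\paragraph{Open problems.}
\begin{enumerate}[nosep]
\item \textbf{The case $p=2$.} Is the price of explainability for $k$-means $\Theta(k)$, as conjectured in~\cite{GPSY23}?
\item \textbf{The range $1<p<2$.} Is any part of the factor $\ln^2k$ in the upper bound of~\cite{GJPS21} necessary?
\end{enumerate}

\subsection*{Limitations}
The bound is tight in $k$ for fixed $p$. We have not optimized its dependence on $p$, and the constant diverges as $p$ decreases to $2$, as it does in the proof in~\cite{K26}. We obtain no improvement for $p\le2$.

\end{document}
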